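# Approximate E-steps in latent variable models: inconsistency, exact rates and parameter expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent variable models for binary items are often fitted by an EM algorithm whose E-step uses adaptive quadrature or a normal approximation. These approximations become exact as the number $p$ of items grows, and the estimators have been thought to inherit their accuracy. We show that they do not. For an arbitrary approximate E-step, the numerical error of the EM estimator is governed, from above and from below, by the failure of finitely many integration by parts identities. This defect can be $p$ times larger than the error of the E-step. For typical item pools, EM with the Laplace normal approximation, or with one or two adaptive points per dimension, is inconsistent even when the sample size and $p$ both diverge. With $k\ge3$ points its error has exact order $p^{-\lfloor k/3\rfloor}$, one power of $p$ worse than the published rate. Parameter expansion removes the lost factor for every E-step.

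## 1. Introduction

Latent variable models explain the association among $p$ observed items by a few unobserved factors. We study the binary member of the Generalized Linear Latent Variable Model (GLLVM) family of Moustaki and Knott [11]. Given $z\sim N(0,I_q)$, the items are independent, with

$$
P(y_j=1\mid z)=\pi_j(z)=\sigma(\alpha_{0j}+\alpha_j^Tz),\qquad \sigma(x)=\frac{e^x}{1+e^x},\qquad j=1,\dots,p. \tag{1.1}
$$

The likelihood is an intractable integral. It is traditionally maximized by the EM algorithm [4, 6], with the posterior expectations of the E-step computed numerically. Popular choices are the Adaptive Gauss–Hermite (AGH) quadrature [9, 12, 15] and Laplace approximations [16].

The accuracy of the integrals is well understood. Jin and Andersson [7] showed that AGH with $k$ points per dimension has relative error $O(p^{-\lfloor (k+2)/3\rfloor})$, and stochastic versions appear in [3, 18]. Ogden [13] gave conditions for valid inference from an approximate likelihood with a parameter of fixed dimension. Bianconcini [2] considered the GLLVM estimator obtained by inserting AGH in the E-step. Her Proposition 3.2.1 states that its error, in a sample of size $n$, is

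$$
O_p\{\max(n^{-1/2},\,p^{-\lfloor k/3\rfloor-1})\}. \tag{1.2}
$$

The second term is the quadrature error in the score. However, the number of parameters grows with $p$. Cui and Xu [5], who established the asymptotic theory of exact Maximum Likelihood (ML) in this regime, showed that the likelihood then has nearly flat directions. These correspond to affine changes of the latent scale.

We determine what an approximate E-step does along those directions. Theorem 1 reduces the question, for any E-step, to one $q\times(q+1)$ matrix. Theorems 2 and 3 evaluate that matrix and show that (1.2) fails for every $k$. The table gives the distance from the exact ML estimator for typical item pools. PX-EM is the parameter-expanded algorithm of Liu, Rubin and Wu [8].

| E-step | EM | PX-EM |
|---|---|---|
| AGH, $k=1$ or $2$ | inconsistent | $O(p^{-1})$ |
| Laplace normal approximation | inconsistent | $O(p^{-1})$ |
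| AGH, $k\ge3$ | exact order $p^{-\lfloor k/3\rfloor}$ | $O(p^{-\lfloor k/3\rfloor-1})$ |

Parameter expansion was introduced to accelerate EM, and with an exact E-step it gives the same estimator. With an approximate E-step it can decide whether the estimator is consistent. Schilling and Bock [15] observed that two adaptive points work well when the latent mean and covariance are adjusted at every cycle. Our results explain why such an adjustment is needed, and prove that PX-EM provides it.

Section 2 defines the estimators, Section 3 states their properties, and Section 4 gives an explicit example. Section 5 concludes, and the proofs are in the appendices.

## 2. Estimation based on an approximate E-step

Put $\bar z=(1,z^T)^T$ and $\beta_j=(\alpha_{0j},\alpha_j^T)^T$. The parameter $\theta$ is the $p\times(q+1)$ array with rows $\beta_j^T$, and $A$ is the loading matrix, with rows $\alpha_j^T$. We write $|\cdot|$ for the Euclidean norm and $\|X\|$ for the largest norm of a row of $X$. The average over subjects $l=1,\dots,n$ is $\mathbb P_n$.

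As usual, rotations are removed by requiring $\alpha_{jb}=0$ for $b>j$. This defines the parameter space $\Theta$. The number $q$ is fixed and $p\to\infty$. For some positive constants $c_0,C_0$, the true value $\theta^0\in\Theta$ and the sample size satisfy:

- **(A1)** $\|\theta^0\|\le C_0$, $\;p^{-1}A^{0T}A^0\succeq c_0I$, and $|\alpha^0_{jj}|\ge c_0$ for $j\le q$.
- **(A2)** $n\ge p^{c_0}$.

There is no upper bound on $n$. The posterior density of $z$ is proportional to $e^{-L}$, where

$$
L(z)=\sum_j\{\log(1+e^{\beta_j^T\bar z})-y_j\beta_j^T\bar z\}+\tfrac12|z|^2 .
$$

Let $\hat z$ be its mode and $T$ the lower triangular Cholesky factor of $\{\nabla^2L(\hat z)\}^{-1}$.

An *E-step* is a family of probability measures $\Pi=\Pi_{y,\theta}$ on $\mathbb R^q$, weakly continuous in $\theta$, with $\Pi|z-\hat z|^4\le C_1$ for a fixed $C_1$. Here $\Pi\varphi=\int\varphi\,d\Pi$. The exact posterior is an E-step, because $\nabla^2L\succeq I$. So are the following.

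- The *normal E-step* is $N(\hat z,TT^T)$.
- The *AGH E-step* puts mass proportional to $\gamma_k(\{u\})\exp\{|u|^2/2-L(\hat z+Tu)\}$ at $\hat z+Tu$. Here $\gamma_k$ is the product of $k$-point Gauss–Hermite rules for $\gamma=N(0,I_q)$.

Let $\mathcal Q(\theta'\mid\theta)=\mathbb P_n\Pi_{y,\theta}[\log P_{\theta'}(y\mid z)]$, which is concave in $\theta'$. Its gradient at $\theta'=\theta$ is the array $\tilde S(\theta)$ with rows

$$
\tilde S_j(\theta)=\mathbb P_n\Pi s_j,\qquad s_j(z)=\{y_j-\pi_j(z)\}\bar z. \tag{2.1}
$$

An *EM fixed point* is a $\theta\in\Theta$ at which the entries of $\tilde S$ belonging to free parameters vanish. For AGH these are the estimating equations (2.8) of [2], whichever algorithm solves them. Differentiating the AGH log-likelihood also moves the nodes [17] and gives different equations, which we do not study.

PX-EM maximizes $\mathcal Q(\cdot\mid\theta)$ without constraints. It then standardizes the latent variables under $\mathbb P_n\Pi$ and rotates them to restore the zeros. Thus $\theta\in\Theta$ is a *PX-EM fixed point* if, for some $q\times(q+1)$ matrix $\Gamma$,

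$$
\theta+A\Gamma\ \text{ maximizes }\mathcal Q(\cdot\mid\theta),\qquad z+\Gamma\bar z\ \text{ has mean }0\text{ and covariance }I\text{ under }\mathbb P_n\Pi. \tag{2.2}
$$

With $J=(0\;\,I_q)$, define the $q\times(q+1)$ matrices

$$
\tilde G(\theta)=\mathbb P_n\Pi[z\bar z^T]-J,\qquad D(\theta)=\mathbb P_n\Pi[\nabla L\,\bar z^T]-J.
$$

For the exact posterior, $D=0$ by integration by parts, that is, by Stein's identity. We therefore call $D$ the *Stein defect*. Since $\nabla L=z-\sum_j\alpha_j(y_j-\pi_j)$, every E-step satisfies

$$
A^T\tilde S=\tilde G-D. \tag{2.3}
$$

The left side is a sum of $p$ item scores, whereas $\tilde G$, which fixes the latent scale, is of order one. This is the source of the amplification.

## 3. Statistical properties of the estimators

### 3.1. General E-steps

Let $S$ and $G$ be $\tilde S$ and $\tilde G$ for the exact posterior. Fix $0<a<\min(c_0,1)/2$ and set

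$$
\mathcal B=\{\theta\in\Theta:\|\theta-\theta^0\|\le p^{-a}\},\qquad \delta=\sup_{\mathcal B}\big(\|\tilde S-S\|+|\tilde G-G|\big).
$$

Thus $\delta$ is the error of the E-step.

**Theorem 1 (Error of an approximate EM estimator).** *Assume (A1) and (A2). There are constants $c,C>0$ such that the following statements hold with probability tending to one, simultaneously for all E-steps with $\delta\le cp^{-a}$.*

*(i) The likelihood equations have exactly one solution $\hat\theta$ in $\mathcal B$. It satisfies $\|\hat\theta-\theta^0\|=O_p\{(\log p/n)^{1/2}\}$.*

*(ii) Every EM fixed point $\tilde\theta\in\mathcal B$ satisfies*

$$
c|D(\tilde\theta)|-C\delta\;\le\;\|\tilde\theta-\hat\theta\|\;\le\;C\{|D(\tilde\theta)|+\delta\}. \tag{3.1}
$$

*With $D$ replaced by its first column, the lower bound also holds for the mean error $p^{-1}\sum_j|\tilde\beta_j-\hat\beta_j|$. A fixed point exists in $\mathcal B$ if $\sup_{\mathcal B}|D|\le cp^{-a}$.*

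*(iii) PX-EM has a fixed point in $\mathcal B$, and every such point is within $C\delta$ of $\hat\theta$.*

By (2.3), $|D|\le Cp\delta$, so EM loses at most a factor $p$. Whether it does so depends on the Stein defect alone. For instance, the stationarity conditions of the Gaussian variational approximation [14] give $D\equiv0$.

### 3.2. Exact rates for adaptive quadrature

Let

$$
B(z)=p^{-1}\sum_j\log(1+e^{\beta_j^{0T}\bar z}),\qquad \mathcal I(z)=\nabla^2B(z).
$$

The matrix $\mathcal I$ is the average item information. Let $T_0(z)$ be the Cholesky factor of $\mathcal I(z)^{-1}$. Define polynomials $Q_m(u)$, depending on $z$, by the formal expansion

$$
\exp\Big\{-\sum_{m\ge3}\epsilon^{m-2}W_m(u)\Big\}=\sum_{m\ge0}\epsilon^mQ_m(u),\qquad W_m(u)=\frac{1}{m!}\nabla^mB(z)[T_0u,\dots,T_0u].
$$

Write $\mathcal A_k[f]=\gamma_k[uf-\nabla f]$, applied entry by entry when $f$ is a row vector. With $r=\lfloor k/3\rfloor$, put

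$$
\Delta_k(z)=T_0^{-T}\mathcal A_k[Q_{2r+1}]\,\bar z^T+T_0^{-T}\mathcal A_k[u^TQ_{2r}]\,T_0^TJ,\qquad d_k=E\Delta_k(z). \tag{3.2}
$$

For the normal E-step put $r=0$, $\Delta_N(z)=\frac12\nabla\log\det\mathcal I(z)\,\bar z^T$ and $d_N=E\Delta_N(z)$.

An *item pool* consists of $M$ item types in $\mathbb R^{q+1}$ and $M$ positive weights summing to one. A test is drawn from the pool if all items $j>q$ are of these types, in proportions converging to the weights.

**Theorem 2 (Exact rates).** *Assume (A1) and (A2).*

*(i) For the AGH and normal E-steps, $\delta=O_p(p^{-r-1})$ and $\sup_{\mathcal B}|p^rD-d|=o_p(1)$, where $d$ is $d_k$ or $d_N$. Hence PX-EM has fixed points in $\mathcal B$ with probability tending to one, and they are within $O_p(p^{-r-1})$ of $\hat\theta$.*

*(ii) Let $k\ge3$. With probability tending to one, EM has fixed points in $\mathcal B$, and all of them satisfy*

$$
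\{c|d_k|-o_p(1)\}\,p^{-r}\le\|\tilde\theta-\hat\theta\|\le Cp^{-r}.
$$

*If $q=1$ and $d_k=(d_{k0},d_{k1})$, then uniformly in $j$,*

$$
\tilde\beta_j-\hat\beta_j=-p^{-r}\alpha_j^0\,(d_{k0},\,d_{k1}/2)^T+o_p(p^{-r}). \tag{3.3}
$$

*(iii) Let $k\ge2$, or take the normal E-step, and let $M\ge q(2r+3)$. For tests drawn from Lebesgue almost every pool, each entry in the first column of $d$ has a nonzero limit.*

For such pools and $k\ge3$, the numerical error of EM is $o_p(n^{-1/2})$ if and only if $n=o(p^{2r})$. For PX-EM, $n=o(p^{2r+2})$ suffices. Taking $n=p^{2r+3}$ contradicts (1.2), even for the mean error over the items. The quadrature term in (1.2) is valid for PX-EM instead.

### 3.3. Inconsistency

For $k=2$ we have $\mathcal A_2[u^T]=0$, and the $b$th entry of $\mathcal A_2[Q_1]$ is $\frac13\partial_b^3W_3$. Because $T_0$ is lower triangular, the last row of $d_2$ is

$$
\tfrac13E[\partial_q\log\mathcal I_{qq}(z)\,\bar z^T].
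$$

By Theorem 2(iii), this row and the last row of $d_N$ stay away from zero for almost every pool with at least $3q$ types.

**Theorem 3 (Inconsistency).** *Assume (A1) and (A2).*

*(i) Take the AGH E-step with $k=1$. Alternatively, take $k=2$ or the normal E-step, and suppose that the last row of $d$ is bounded away from zero. Then there is a constant $\rho>0$ such that, with probability tending to one, EM has no fixed point with $\|\theta-\theta^0\|\le\rho$.*

*(ii) Let $q=1$ and $\lambda=(\log\mathcal I)'$. Put $\kappa=1/3$ for $k=2$ and $\kappa=1/2$ for the normal E-step. Suppose that*

$$
\tau_*^2=1+\kappa E[z\lambda(z)]
$$

*is positive and bounded away from zero. With probability tending to one, EM has a fixed point such that, uniformly in $j$,*

$$
\tilde\alpha_j=\frac{\alpha_j^0}{\tau_*}+o_p(1),\qquad \tilde\alpha_{0j}=\alpha_{0j}^0-\frac{\kappa\,\alpha_j^0\,E\lambda(z)}{\tau_*^2}+o_p(1). \tag{3.4}
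$$

In all these cases the error of the E-step is $O_p(p^{-1})$, while that of the estimator does not vanish.

## 4. An illustration

Let $q=1$, and let all items have true intercept $0$ and loading $\alpha>0$. Put $\psi=E\sigma'(\alpha z)$. Then $\lambda(z)=-\alpha\tanh(\alpha z/2)$, so $\tau_*^2=1-2\kappa\alpha^2\psi<1$ and the loadings are overestimated.

For five points, (3.2) reduces to $\Delta_5=\frac5{54}(\mathcal I')^3\mathcal I^{-4}\bar z^T$. By (3.3), the loadings exceed their ML estimates by $\frac5{54}\alpha^3(e^{\alpha^2/2}-4\psi)/p$ to first order. Evaluating $\psi$ numerically gives the following asymptotic values.

| True loading | $\psi$ | EM limit, $k=2$ | EM limit, normal | $\tilde\alpha_j-\hat\alpha_j$, $k=5$ |
|---|---|---|---|---|
| 1 | 0.2066 | 1.08 | 1.12 | $0.076/p$ |
| 2 | 0.1514 | 2.59 | 3.19 | $5.0/p$ |

For large $\alpha$, the expression for $\tau_*^2$ is negative, and the limiting equation for the latent scale has no solution.

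## 5. Conclusions

The accuracy of an E-step does not by itself justify the estimator obtained from it. EM converts the Stein defect into a distortion of the latent scale, and this defect can be $p$ times the integration error. PX-EM removes the amplification with the same nodes. To obtain the order that PX-EM guarantees, plain EM typically needs three more points in every dimension. The matrix $D$ is computable from the E-step through (2.3), so it can also serve as a diagnostic.

The theorems concern binary items and a fixed number of factors. They describe fixed points near the true value or near an affine transformation of it. They do not assert global convergence of either algorithm.

## Appendix A. Expansions for one subject

Let $z_l$ be the true latent value of subject $l$. We write $O^*(x)$ for a quantity bounded by $Ce^{C|z_l|}x$. Constants do not depend on $n,p,l,j$ or $\theta$.

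Call subject $l$ *regular* if

$$
|z_l|\le(\log p)^{2/3},\qquad \Big|\sum_j\alpha_j^0\{y_{lj}-\pi_j^0(z_l)\}\Big|\le p^{1/2}\log p .
$$

For a regular subject, $O^*(1)\le p^{o(1)}$. By the Gaussian tail bound and Hoeffding's inequality, a subject is irregular with probability $o(p^{-m})$ for every $m$. By Markov's inequality, the proportion of irregular subjects is $o_p(p^{-m})$.

For every subject and bounded $\theta$, we have $|\hat z|^2/2\le L(0)\le Cp$ and $TT^T\preceq I$. The posterior also has bounded moments about $\hat z$. Hence all summands below are $O(p^C)$ or $O^*(1)$, and irregular subjects contribute $o_p(p^{-m})$ to every average. We omit them from now on.

We use one law of large numbers. For any $Cp^2$ functions $f(y_l,z_l)=O^*(1)$,

$$
\max_f|\mathbb P_nf-Ef|=o_p(1). \tag{A.1}
$$

Indeed, $E|\mathbb P_nf-Ef|^{2m}\le C_mn^{-m}$, so (A2) and a union bound with large $m$ apply.

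A *test function* is a smooth function whose derivatives of each order have a fixed polynomial bound. Examples are the entries of $s_j$ and $z\bar z^T$.

**Lemma A.** *Let $\varrho=\|\theta-\theta^0\|+p^{-1/2}\log p$. There is a constant $K$ such that the following hold for large $p$, for every regular subject with $\varrho\le e^{-K(1+|z_l|)}$ and all test functions $\varphi,\varphi_1$.*

*(a) $|\hat z-z_l|=O^*(\varrho)$, and $\Pi\varphi=\varphi(z_l)+O^*(\varrho)$ for the exact, normal and AGH E-steps.*

*(b) $p\,\mathrm{Cov}(\varphi,\varphi_1\mid y)=(\nabla\varphi^T\mathcal I^{-1}\nabla\varphi_1)(z_l)+O^*(\varrho)$.*

*(c) For the normal and AGH E-steps, $\Pi\varphi-E(\varphi\mid y)=O^*(p^{-r-1})$.*

*(d) For the same E-steps, $p^r\{\Pi[\nabla L\,\bar z^T]-J\}=\Delta(z_l)+O^*(\varrho)$, where $\Delta$ is $\Delta_N$ or $\Delta_k$.*

For $\theta\in\mathcal B$ and large $p$, the condition on $\varrho$ holds for all regular subjects.

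*Proof.* Regularity gives $p^{-1}\nabla L(z_l)=O^*(\varrho)$. Since $\sigma'(x)\ge e^{-|x|}/4$, assumption (A1) gives $p^{-1}\nabla^2L\succeq ce^{-C|z_l|}I$ on the unit ball about $z_l$. For large $K$, convexity yields $|\hat z-z_l|=O^*(\varrho)$ and $|\hat z-z_l|\le1$.

Put $\epsilon=p^{-1/2}$ and $T=\epsilon T_1$. Then $T_1=T_0(z_l)+O^*(\varrho)$, and both $T_1$ and $T_1^{-1}$ are $O^*(1)$. Let

$$
W(u)=L(\hat z+Tu)-L(\hat z)-|u|^2/2 .
$$

In the variable $u$, the posterior and the AGH E-step are proportional to $e^{-W}\gamma$ and $e^{-W}\gamma_k$.

The derivatives of $L/p$ of each order $m\ge2$ are bounded on $\mathbb R^q$. Hence $W=O^*(\epsilon|u|^3)=o(1)$ for $|u|\le\log p$. Apply Taylor's formula in $\epsilon$, holding $T_1$ and $L/p$ fixed. On that ball, for every $N$,

$$
e^{-W(u)}=\sum_{m<N}\epsilon^m\hat Q_m(u)+O^*\{\epsilon^N(1+|u|)^C\}, \tag{A.2}
$$

and the gradient in $u$ has the corresponding expansion.

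Here $\hat Q_m$ is $Q_m$ with $(B,z_l,T_0)$ replaced by $(L/p,\hat z,T_1)$. Its coefficients are $O^*(1)$ and differ from those of $Q_m$ by $O^*(\varrho)$. It has degree at most $3m$, and $\hat Q_m(-u)=(-1)^m\hat Q_m(u)$.

Outside the ball, convexity gives $|u|^2/2+W(u)\ge|u|(\log p)/4$. That region therefore contributes $O(p^{-m})$, for every $m$, to all integrals.

Expanding $\varphi(\hat z+\epsilon T_1u)$ as well, we obtain

$$
\{\varphi-\varphi(\hat z)\}e^{-W}=\sum_{1\le m<N}\epsilon^mR_m(u)+O^*\{\epsilon^N(1+|u|)^C\}, \tag{A.3}
$$

where $R_m$ has degree at most $3m-2$ and the parity of $m$. As $R_1$ is odd, $\Pi\varphi=\varphi(\hat z)+O^*(\epsilon^2)$ for the exact and AGH E-steps. The same is immediate for the normal E-step. This proves (a), and (c) for the normal E-step. The same expansion gives

$$
\mathrm{Cov}(\varphi,\varphi_1\mid y)=\epsilon^2\nabla\varphi(\hat z)^TT_1T_1^T\nabla\varphi_1(\hat z)+O^*(\epsilon^3),
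$$

which proves (b).

For AGH, put $\bar\varphi=E(\varphi\mid y)$. Then

$$
\Pi\varphi-\bar\varphi=\frac{(\gamma_k-\gamma)[(\varphi-\bar\varphi)e^{-W}]}{\gamma_k[e^{-W}]},\qquad \gamma_k[e^{-W}]=1+O^*(\epsilon).
$$

The functional $\gamma_k-\gamma$ annihilates odd polynomials and polynomials of degree below $2k$. Since $3r\le k$, it annihilates $R_m$ for $m\le2r+1$ and $\hat Q_m$ for $m<2r$. Together with $\bar\varphi-\varphi(\hat z)=O^*(\epsilon^2)$, this proves (c).

For (d), note that $\nabla L=T^{-T}(u+\nabla W)$ and $\bar z^T=(1,\hat z^T)+u^TT^TJ$. For AGH this gives the identity

$$
\Pi[\nabla L\,\bar z^T]-J=\frac{T^{-T}\mathcal A_k[e^{-W}]\,(1,\hat z^T)+T^{-T}\mathcal A_k[u^Te^{-W}]\,T^TJ}{\gamma_k[e^{-W}]} .
$$

The functional $\mathcal A_k$ annihilates even polynomials and polynomials of degree at most $2k-2$. By (A.2),

$$
\mathcal A_k[e^{-W}]=\epsilon^{2r+1}\mathcal A_k[\hat Q_{2r+1}]+O^*(\epsilon^{2r+2}),\qquad \mathcal A_k[u^Te^{-W}]=\epsilon^{2r}\mathcal A_k[u^T\hat Q_{2r}]+O^*(\epsilon^{2r+1}).
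$$

Substitution gives (d).

For the normal E-step, $\Pi[\nabla L\,\bar z^T]-J$ equals

$$
T^{-T}\gamma[\nabla W](1,\hat z^T)+T^{-T}\gamma[\nabla W\,u^T]T^TJ .
$$

The second term is $O^*(\epsilon)$. In the first, $T^{-T}\gamma[\nabla W]=T_0^{-T}\gamma[\nabla W_3]+O^*(\varrho)$. Finally, $T_0^{-T}\gamma[\nabla W_3]=\frac12\nabla\log\det\mathcal I$. ∎

## Appendix B. Proof of Theorem 1

### B.1. Linearization

In this subsection $\alpha_j=\alpha_j^0$ and $\sigma_j'=\sigma'(\beta_j^{0T}\bar z)$. For an array $h$ with rows $h_j^T$, define

$$
w_h(z)=\mathcal I(z)^{-1}p^{-1}\sum_i\sigma_i'\alpha_i\,h_i^T\bar z,
$$

$$
(\mathcal Hh)_j=E[\sigma_j'\bar z\,(h_j^T\bar z-\alpha_j^Tw_h)],\qquad \mathcal Gh=-E[w_h\bar z^T+zw_h^TJ].
$$

Since $|w_h(z)|\le Ce^{C|z|}p^{-1}\sum_i|h_i|$, both operators are bounded for the norm $\|\cdot\|$.

**Lemma B.** *Uniformly on $\mathcal B$, the derivatives satisfy $S'=-\mathcal H+o_p(1)$ and $G'=\mathcal G+o_p(1)$ in operator norm. With probability tending to one, $|\partial G/\partial\beta_i|\le C/p$ on $\mathcal B$ for all $i$.*

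*Proof.* Differentiation under the integral, as in [10], gives

$$
\frac{\partial S_j}{\partial\beta_i^T}=-1_{\{i=j\}}\mathbb P_nE[\sigma'(\beta_j^T\bar z)\bar z\bar z^T\mid y]+\mathbb P_n\mathrm{Cov}(s_j,s_i\mid y),
$$

$$
G'h=\sum_i\mathbb P_n\mathrm{Cov}(z\bar z^T,s_i^Th_i\mid y).
$$

By Lemma A(a) and (A.1), the first average is $E[\sigma_j'\bar z\bar z^T]+o_p(1)$.

At $\theta^0$, the Jacobian of $s_i$ in $z$ is

$$
\dot s_i=-\sigma_i'\bar z\alpha_i^T+(y_i-\pi_i^0)J^T .
$$

Lemma A(b) and (A.1) give

$$
p\,\mathbb P_n\mathrm{Cov}(s_j,s_i\mid y)=E[\dot s_j\mathcal I^{-1}\dot s_i^T]+o_p(1),
$$

uniformly in $i,j$ and $\theta\in\mathcal B$. For $i\ne j$, conditional independence reduces the expectation to $E[\sigma_j'\sigma_i'\,\alpha_j^T\mathcal I^{-1}\alpha_i\,\bar z\bar z^T]$. The covariance term with $i=j$ is $O_p(1/p)$.

Summing over $i$ proves the first claim. The same argument, with $z\bar z^T$ in place of $s_j$, proves the other two. ∎

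Let $P$ be the orthogonal projection of $\mathbb R^p$ onto the orthogonal complement of the columns of $A^0$. By (A1), $P$ is bounded for $\|\cdot\|$. Every array decomposes as $h=A^0\Gamma+v$ with $v=Ph$. Write $\Gamma=(\Gamma_0,\Gamma_1)$, where $\Gamma_0$ is the first column. Since $w_{A^0\Gamma}=\Gamma\bar z$,

$$
\mathcal HA^0\Gamma=0,\qquad A^{0T}\mathcal H=0,\qquad \mathcal GA^0\Gamma=-(\Gamma_0,\ \Gamma_1+\Gamma_1^T). \tag{B.1}
$$

The second equality follows from the definition of $w_h$.

We next show that

$$
\|v\|\le C\|\mathcal Hv\|\qquad\text{whenever }A^{0T}v=0. \tag{B.2}
$$

The definition of $w_v$ gives the first step below. The second uses $\sigma_j'\ge c$ on $|z|\le1$ and the orthogonality $A^{0T}v=0$:

$$
\sum_jv_j^T(\mathcal Hv)_j=E\sum_j\sigma_j'(v_j^T\bar z-\alpha_j^Tw_v)^2\ge cE\Big[1_{\{|z|\le1\}}\sum_j(v_j^T\bar z)^2\Big]\ge c'\sum_j|v_j|^2 .
$$

Hence $(p^{-1}\sum_j|v_j|^2)^{1/2}\le C\|\mathcal Hv\|$. The bound on $w_v$ now gives $|E[\sigma_j'\bar z\bar z^T]v_j|\le C\|\mathcal Hv\|$. These matrices are uniformly positive definite, so (B.2) follows.

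### B.2. A well-conditioned form of the equations

Let $\mathbb S$ be the space of $q\times(q+1)$ matrices whose right $q\times q$ block is symmetric. Define

$$
\mathcal F(\theta)=(PS(\theta),G(\theta)),\qquad \mathcal Kh=(-\mathcal Hh,\mathcal Gh).
$$

Both take values in $\{X:A^{0T}X=0\}\times\mathbb S$, which we norm by $\|X\|+|Y|$. This space has the same dimension as $\Theta$.

The map $\mathcal K$, restricted to $\Theta$, has a uniformly bounded inverse. To see this, let $h=A^0\Gamma+v\in\Theta$. By (B.1) and (B.2),

$$
\|v\|+|\Gamma_0|+|\Gamma_1+\Gamma_1^T|\le C\|\mathcal Kh\|.
$$

The top $q\times q$ block of $A^0$ is lower triangular with bounded inverse. The zero constraints on $h$ therefore force the strictly upper triangular part of $\Gamma_1$ to be $O(\|v\|)$. Hence $\|h\|\le C\|\mathcal Kh\|$.

At $\theta^0$, the summands of $S$ and $G$ are centered. By Jensen's inequality, those of $S$ are uniformly sub-Gaussian and those of $G$ have bounded variance. Thus

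$$
\|\mathcal F(\theta^0)\|=O_p\{(\log p/n)^{1/2}\}=o_p(p^{-a}). \tag{B.3}
$$

By Lemma B, $\mathcal F'=\mathcal K+o_p(1)$ on $\mathcal B$. With probability tending to one, we then have two properties.

**(P1)** For $\theta,\theta'\in\mathcal B$, $\;c\|\theta-\theta'\|\le\|\mathcal F(\theta)-\mathcal F(\theta')\|\le C\|\theta-\theta'\|$.

**(P2)** If $R$ is continuous on $\mathcal B$ and $\|R\|\le cp^{-a}$, then $\mathcal F(\theta)=R(\theta)$ has a solution in $\mathcal B$.

For (P2), apply Brouwer's theorem to $\theta\mapsto\theta-\mathcal K^{-1}\{\mathcal F(\theta)-R(\theta)\}$, which maps $\mathcal B$ into itself.

Since $A^TA^0$ is invertible on $\mathcal B$, we also have

$$
PX=0\ \text{ and }\ A^TX=0\quad\Longrightarrow\quad X=0. \tag{B.4}
$$

### B.3. Parts (i) and (ii)

Let $\mathbb V$ be the space of arrays supported on the positions of the loadings fixed at zero. Let $\mathbb U$ be the space of matrices $(0,U)$ with $U$ strictly upper triangular. By (A1), $X\mapsto A^TX$ is an isomorphism from $\mathbb V$ to $\mathbb U$, and it and its inverse are uniformly bounded.

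Split $D=D_1+D_2$ with $D_1\in\mathbb S$ and $D_2\in\mathbb U$. Let $\Lambda\in\mathbb V$ solve $A^T\Lambda=-D_2$.

A point is an EM fixed point exactly when $\tilde S\in\mathbb V$. By (2.3), this implies $\tilde G=D_1$ and $\tilde S=\Lambda$. Conversely, $\tilde G=D_1$ and $P\tilde S=P\Lambda$ imply $\tilde S=\Lambda$, by (2.3) and (B.4). The fixed point equations are therefore

$$
\mathcal F(\theta)=R(\theta),\qquad R=\big(P(\Lambda+S-\tilde S),\ D_1+G-\tilde G\big). \tag{B.5}
$$

For the exact E-step, $R=0$. Part (i) follows from (P1), (P2) and (B.3).

In general, $\Lambda$ has fewer than $q$ nonzero rows, so $\|(I-P)\Lambda\|\le C\|\Lambda\|/p$. Consequently

$$
c|D|-C\delta\le\|R\|\le C(|D|+\delta).
$$

Now (P1) gives (3.1), and (P2) gives existence.

Finally, $G(\tilde\theta)=D_1+O(\delta)$ and $G(\hat\theta)=0$, and $D_1$ has the same first column as $D$. The bound $|\partial G/\partial\beta_i|\le C/p$ gives the assertion about the mean error.

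### B.4. Part (iii)

Let $\tilde S^\Gamma$ be the gradient of $\mathcal Q(\cdot\mid\theta)$ at $\theta+A\Gamma$. Let $\tilde G^\Gamma$ be $\tilde G$ with $z$ replaced by $z+\Gamma\bar z$.

With probability tending to one, on $\mathcal B$ we have

$$
\mathbb P_n\Pi|z|^4\le C,\qquad \mathbb P_n\Pi[\bar z\bar z^T]=I+o(1).
$$

The first bound follows from Lemma A(a) and the definition of an E-step. The second follows from $|\tilde G|\le|G|+\delta$.

For a large constant $M_0$, it follows that $\mathbb P_n\Pi[1_{\{|z|\le M_0\}}\bar z\bar z^T]\succeq I/2$. By (A1), the concave function

$$
\Gamma\mapsto p^{-1}\mathcal Q(\theta+A\Gamma\mid\theta)
$$

is then uniformly strongly concave on $|\Gamma|\le1$. Its gradient is $p^{-1}A^T\tilde S^\Gamma$, which at $\Gamma=0$ equals $p^{-1}G+O(\delta)$. It therefore has a unique stationary point $\Gamma(\theta)$, continuous in $\theta$, with

$$
|\Gamma(\theta)|\le C(\delta+p^{-1}|G(\theta)|)\le C'(\delta+p^{-1}\|\theta-\hat\theta\|).
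$$

Any $\Gamma$ in (2.2) must equal $\Gamma(\theta)$. By (B.4), condition (2.2) is equivalent to

$$
P\tilde S^{\Gamma(\theta)}=0,\qquad \tilde G^{\Gamma(\theta)}=0 .
$$

Also, $\|\tilde S^\Gamma-\tilde S\|+|\tilde G^\Gamma-\tilde G|\le C|\Gamma|$ for $|\Gamma|\le1$. These equations thus have the form $\mathcal F=R$, with $R$ continuous and

$$
\|R(\theta)\|\le C(\delta+p^{-1}\|\theta-\hat\theta\|).
$$

Existence follows from (P2). The bound follows from (P1) after absorbing the last term. ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1. Proof of Theorem 2

Part (i) follows by averaging Lemma A(c) and (d), using (A.1), and applying Theorem 1(iii). For $k\ge3$ we have $r\ge1>a$, so Theorem 1(ii) gives existence and both bounds in (ii).

If $q=1$, then $\Lambda=0$ and $D_1=D$. Equation (B.5) and Lemma B give

$$
\mathcal K(\tilde\theta-\hat\theta)=(0,p^{-r}d_k)+o_p(p^{-r}).
$$

Inverting by means of (B.1) gives (3.3).

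For (iii), compute $B$ from the pool, whose loadings span $\mathbb R^q$ almost everywhere. Let $\chi(z)$ be a fixed entry of the first column of $\Delta(z)$. By dominated convergence, the corresponding entry of $d$ tends to $E\chi(z)$.

Multiplying all loadings by $t>0$ changes this limit to $tE\chi(tz)$. Since $|\chi(z)|\le Ce^{C|z|}$, the change of variable $x=tz$ shows that $E\chi(tz)$ is real analytic in $t$. It tends to $\chi(0)$ as $t\to0$. If $\chi(0)\ne0$, it therefore has at most countably many zeros. By Fubini's theorem, it suffices to prove that $\chi(0)\ne0$ for almost every pool.

The quantity $\chi(0)$ is real analytic on the set of pools whose loadings span $\mathbb R^q$. This set is connected because $M>q$. One example with $\chi(0)\neq0$ is thus enough.

First let $q=1$, with unit loadings. At $z=0$ we have $W_m=\lambda_mu^m/m!$, where $\lambda_m=B^{(m)}(0)/B''(0)^{m/2}$. Then $\mathcal A_k[Q_{2r+1}]$ is a polynomial in $\lambda_3,\dots,\lambda_{2r+3}$.

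Put $h=k-r-1$, so that $1\le h\le2r+1$. In $Q_{2r+1}$, the monomial $\lambda_3^{h-1}\lambda_{2r+4-h}$ multiplies a nonzero multiple of $u^{2k-1}$. The error of the Gauss–Hermite rule on $u^{2k}$ is $-k!$, so

$$
\mathcal A_k[u^{2k-1}]=-k!\ne0 .
$$

The polynomial is therefore not identically zero.

The functions $1,\sigma',\dots,\sigma^{(2r+2)}$ are polynomials in $\sigma$ of distinct degrees, and so are linearly independent. Hence, for $2r+3$ suitable intercepts, varying the weights moves $(B''(0),\dots,B^{(2r+3)}(0))$ through an open set. Some choice of weights gives $\chi(0)\ne0$.

For general $q$, give each factor its own $2r+3$ types, loading on that factor only. Then $T_0$ is diagonal and the $W_m$ are sums of univariate terms. The product rule factorizes, and each entry reduces to the univariate case. Extra types are accommodated by splitting weights.

In this last example $\Delta_N=\frac32\Delta_2$, which settles the normal E-step. ∎

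### C.2. Proof of Theorem 3(i)

At any EM fixed point, $A^T\tilde S\in\mathbb U$. By (2.3), the last row of $\tilde G-D$ must vanish.

For $k=1$ we have $D=-J$. The last entry of that row is then $\mathbb P_n\hat z_q^2$. By Lemma A(a), applied to subjects with $1\le|z_{lq}|\le|z_l|\le2$, it is positive throughout a small fixed ball about $\theta^0$, with probability tending to one.

For the other two E-steps, we must control subjects with large $|z_l|$ throughout a fixed ball. This requires two bounds.

*A bound on the mode.* For small $\rho_0$ and $\|\theta-\theta^0\|\le\rho_0$, we claim that

$$
|\hat z|=O^*(1), \tag{C.1}
$$

outside a further set of subjects that can be counted as irregular.

By (A1), we can cover the unit sphere by a fixed finite number of caps with the following property. For each cap there are at least $cp$ items for which $\alpha_j^T\omega$ has constant sign and modulus at least $c$, for all $\omega$ in the cap and all these $\theta$.

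Given $z_l$, each such item gives the response opposite to that sign with probability at least $ce^{-C|z_l|}$. By Chernoff's bound, at least $c'e^{-C|z_l|}p$ items do so for every cap, except with probability $\exp(-p^{1-o(1)})$. All terms of $L$ are nonnegative, so for large $t$,

$$
L(t\omega)\ge c'e^{-C|z_l|}p\,(ct-C).
$$

Since $L(\hat z)\le L(0)\le Cp$, claim (C.1) follows.

*A bound on the last row.* For every subject,

$$
|\Pi[\partial_qL\,\bar z^T]|\le C(1+|\hat z|). \tag{C.2}
$$

We use the self-concordance inequalities $|\sigma''(x+s)|\le\sigma'(x+s)\le e^{|s|}\sigma'(x)$; see [1]. Put $t=T_{qq}\le1$, so that $Te_q=te_q$. Also,

$$
|Tu|\le|u|,\qquad \sum_j\sigma'\{\beta_j^T(1,\hat z^T)^T\}(\alpha_j^TTu)^2\le|u|^2 .
$$

Taylor's formula therefore gives $|\partial_qW(u)|\le Ct|u|^2e^{C|u|}$.

For the two-point rule, changing the sign of $u_q$ changes $W$ by $O(t)$. Hence $u_q$ has conditional mean $O(t)$ given the other coordinates. For the normal E-step that mean is zero. In both cases,

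$$
\Pi[u_q+\partial_qW]=O(t),\qquad \Pi[(u_q+\partial_qW)u]=e_q+O(t).
$$

Since $\partial_qL=(u_q+\partial_qW)/t$ and $z=\hat z+Tu$, bound (C.2) follows.

By (C.1) and (C.2), each regular subject contributes $O^*(1)$ to the last row of $\tilde G-D$. For subjects with $|z_l|\le M_0$, Lemma A applies once $\rho$ is small enough. Thus, uniformly for $\|\theta-\theta^0\|\le\rho$, the last row of $\tilde G-D+d$ has norm at most

$$
C(M_0)\rho+CE[e^{C|z|}1_{\{|z|>M_0\}}]+o_p(1).
$$

Choose $M_0$ large and then $\rho$ small. The last row of $\tilde G-D$ is then bounded away from zero throughout the ball. ∎

### C.3. Proof of Theorem 3(ii)

For $g=(m,\tau)$ with $\tau>0$, let $\theta^g$ have rows

$$
(\alpha_{0j}^0-\alpha_j^0m/\tau,\ \ \alpha_j^0/\tau).
$$

The data follow (1.1) with parameter $\theta^g$ and latent values $x_l=m+\tau z_l$.

Lemmas A and B and inequality (B.2) hold with $(\theta^0,z_l)$ replaced by $(\theta^g,x_l)$, uniformly for $g$ in compact sets. The deterministic arguments are unchanged. The averages to which (A.1) is applied are polynomials in $m,\tau,1/\tau$, whose coefficients are averages not depending on $g$. Denote the resulting operator by $\mathcal H_g$. It is uniformly invertible on $\{v:A^{0T}v=0\}$.

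At $\theta^g$, Lemma A(a) and the sub-Gaussian maximal inequality give, uniformly in $j$,

$$
S_j(\theta^g)=\mathbb P_n[\{y_j-\pi_j^0(z_l)\}\bar x_l]+O_p(p^{-1/2}\log p)=o_p(p^{-a}).
$$

Consider $\theta=\theta^g+v$, with $A^{0T}v=0$ and $\|v\|\le p^{-a}$. Lemmas A(c) and B give

$$
P\tilde S(\theta)=-\mathcal H_gv+o_p(p^{-a}).
$$

Lemma A(a) and (d) give

$$
\tilde G=(m,\ m^2+\tau^2-1)+o_p(1),\qquad D=\frac\kappa\tau E[\lambda(z)(1,\ m+\tau z)]+o_p(1).
$$

Write $(F_0,F_1)=A^T\tilde S$. By (2.3),

$$
F_0=m-\kappa E\lambda/\tau+o_p(1),\qquad F_1-mF_0=\tau^2-\tau_*^2+o_p(1).
$$

The function $\lambda$ is uniformly bounded, because $|\sigma''|\le\sigma'$. For a large constant $C$, consider the compact convex set

$$
|m|\le C,\qquad |\tau-\tau_*|\le\tau_*/2,\qquad A^{0T}v=0,\qquad \|v\|\le p^{-a}.
$$

With probability tending to one, the continuous map

$$
(m,\tau,v)\mapsto\big(m-F_0,\ \ (\tau^2-F_1+mF_0)^{1/2},\ \ v+\mathcal H_g^{-1}P\tilde S\big)
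$$

sends this set into itself. Brouwer's theorem gives a point with $A^T\tilde S=0$ and $P\tilde S=0$. Hence $\tilde S=0$, as in (B.4). At that point,

$$
\tau=\tau_*+o_p(1),\qquad m=\kappa E\lambda/\tau_*+o_p(1),
$$

which is (3.4). ∎
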